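# Exact ground state of the minority game with market impact in the limit of many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game of Marsili, Challet and Zecchina. In it, $N$ agents hold $S$ random binary strategies each, face $P=\alpha N$ equally likely exogenous states, and give a bonus $\eta$ to the strategy they play. Learning decreases a random function $H_\eta$. We compute its minimum rigorously, for every $\eta$, in the limit $N,S\to\infty$ with $2\ln S/\alpha\to\kappa\in(0,\infty)$. For $\eta>0$ the ground state consists of an explicit fraction of agents who concentrate on one strategy, while the rest give vanishing weight to each of theirs. Its volatility jumps at $\eta=0$. Yet for every $0<\eta<1$ there are local minima asymptotically no better than random play. In the same limit we count the pure Nash equilibria to exponential order and find the best and the typical volatility. Both vanish as $\kappa\to\infty$, whereas the volatility per agent of the worst equilibrium tends to $1/2$, because of states in which nearly all agents act alike.

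## 1. Introduction

The minority game [2], which grew out of Arthur's El Farol problem [1], is a standard model of adaptive agents who compete through one aggregate quantity. Marsili, Challet and Zecchina [3] added a bonus $\eta$ that each agent gives to the strategy she has just played. It interpolates between price takers ($\eta=0$) and agents who fully correct for their market impact ($\eta=1$). In their continuous-time description, learning decreases $H_\eta=H-\eta NG$. Here $H$ measures predictability, and the self-overlap $G$ measures how concentrated the mixed strategies are.

Ref. [3] interprets $1/G$ as the number of strategies that an agent effectively uses. But $G=1/2$ could describe a population in which everybody alternates between two strategies. It could also describe one in which half of the agents use a single strategy and the others use very many. *Which kind of population does the bonus favor?*

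We answer this by finding the ground state when $S$ is large. The natural scale is $\alpha\propto\ln S$, since for large $S$ the replica symmetric bound of [3] depends only on $2\ln S/\alpha$.

To our knowledge, no exact solution has been given where replica symmetry fails. For $S=2$, De Martino and Marsili [4] computed the annealed number of Nash equilibria and a one-step replica symmetry breaking approximation, and Heimel and De Martino [5] studied the onset of memory. The dynamics of the standard batch game with general $S$ was studied in [6]. These works use non-rigorous methods.

On the mathematical side, a pure profile is a codeword of a sparse regression code, and second moment arguments for such objects appear in [9,10]. Potts glasses with many colors are known to approach the random energy model [7]. The minimum over *pure* profiles found below is the value these analogies predict. The main difficulty lies with mixed strategies, whose unequal weights produce a hierarchy of constraints like that of the generalized random energy model [8]. Related bounds on restricted isometry constants [11,12] constrain only the support of a vector. We need the sharp bound for weights of prescribed sum and sum of squares.

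The results below all refer to $N,S\to\infty$ with $2\ln S/\alpha\to\kappa\in(0,\infty)$ and uniform exogenous information.

1. We find the least value of $H/N$ compatible with each $G$, and hence the ground state energy for every $\eta$.
2. For $\eta>0$, all but a vanishing fraction of the agents in the ground state are either *frozen* on one strategy or *diffuse* over a diverging number. Thus $G$ is the fraction of frozen agents.
3. We obtain the jump of the ground state volatility at $\eta=0$, and the bonus $\eta_*<1$ at which the diffuse group disappears.
4. For $0<\eta<1$ and every large fixed $n$, there are local minima in which almost everybody mixes $n$ strategies evenly. The worst local minimum is asymptotically as volatile as random play.
5. We find the exponential order of the number of pure Nash equilibria, their best and typical volatility, and bounds on the worst volatility that match as $\kappa\to\infty$.

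The following sections state and interpret these results. The proofs are in the appendix.

## 2. The game and the limit of many strategies

### 2.1 Strategies and payoffs

Agent $i\in\{1,\dots,N\}$ has strategies $a_{s,i}\in\{\pm1\}^P$, $s=1,\dots,S$. All entries $a^\mu_{s,i}$ are independent fair signs. An overline denotes the uniform average over $\mu=1,\dots,P$, and $\alpha=P/N$. In a pure profile $(s_1,\dots,s_N)$ the aggregate and the payoffs are

$$A^\mu=\sum_i a^\mu_{s_i,i},\qquad u_i=-\overline{a_{s_i,i}A}.$$

### 2.2 Collective quantities and learning

A *state* $\pi$ assigns to each agent a probability vector $(\pi_{s,i})_s$. Brackets denote the average over independent choices with these probabilities. As in [3], put

$$\sigma^2=\overline{\langle A^2\rangle},\qquad H=\overline{\langle A\rangle^2},\qquad G=\frac1N\sum_{s,i}\pi_{s,i}^2,\qquad H_\eta=H-\eta NG .$$

The volatility $\sigma^2$ is the total loss of the agents. Random play gives $\sigma^2=N$. The continuous-time learning dynamics of [3] has $H_\eta$ as a Lyapunov function, so we study its global and local minima on the set of states. We also need

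$$D=\frac1N\sum_{s,i}\pi_{s,i}^2(1-\pi_{s,i}),$$

which is small only if few weights are far from both $0$ and $1$.

### 2.3 The limit

Throughout the paper,

$$N\to\infty,\qquad S\to\infty,\qquad \frac{2\ln S}{\alpha}\to\kappa\in(0,\infty). \tag{1}$$

No relation between the growth of $N$ and that of $S$ is assumed. In particular, one may take the thermodynamic limit first. Note that $N=o(P)$ and $S^N=e^{\kappa P/2+o(P)}$.

Statements about the random game hold with probability tending to one. Each $o(1)$ is uniform over the states that the statement ranges over.

Hoeffding's inequality gives $\max_{i,s\ne s'}|\overline{a_{s,i}a_{s',i}}|=o(1)$. Hence, for all states,

$$\sigma^2/N=H/N+1-G+o(1). \tag{2}$$

All answers are expressed through

$$\psi(h)=h-1-\ln h$$

and its inverse on $(0,1]$, which we call $\lambda$. Thus $\lambda(x)\in(0,1]$ and $\psi(\lambda(x))=x$ for $x\ge0$. We write $h_0=\lambda(\kappa)$.

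## 3. Nash equilibria

Let $h_1$ solve $h_1+\sqrt{\kappa h_1}=1$. Then $h_0<h_1<1$.

**Theorem 1.** *In the limit (1), the pure Nash equilibria have the following properties.*

*(a) The smallest value of $\sigma^2/N$ among them tends to $h_0$.*

*(b) Their number is $S^{N[1-\psi(h_1)/\kappa+o(1)]}$. All but a vanishing fraction have $\sigma^2/N=h_1+o(1)$.*

*(c) Suppose $0<h<1$ and $\theta\ge0$ satisfy*

$$\psi(h)+2\theta\ln2<\kappa,\qquad h+\sqrt{\kappa h}+2\theta<1. \tag{3}$$

*Then some equilibrium has $\sigma^2/N=h+\theta+o(1)$, with $A^\mu=N-o(N)$ for $\lfloor\theta\alpha\rfloor$ values of $\mu$.*

*(d) All equilibria have $\sigma^2/N\le1-\sqrt{\kappa h_0}+o(1)$. If $\kappa>\ln2$, all have $\sigma^2/N\le\frac12+o(1)$. If $\kappa\ge3$, some have $\sigma^2/N\ge\frac12-\sqrt\kappa\,e^{-\kappa/2}$.*

The replica symmetric lower bound of [3] becomes $(1-\sqrt\kappa)_+^2$ in this limit. It lies strictly below $h_0$ for every $\kappa$.

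For large $\kappa$, the best, typical and worst values of $\sigma^2/N$ behave as

$$e^{-1-\kappa},\qquad 1/\kappa,\qquad 1/2 .$$

The last value comes from the equilibria in (c), which contain *crashes*: values of $\mu$ for which almost everybody takes the same action.

The second condition in (3) explains how crashes survive. An agent loses $h+\theta$ on average. By switching to an unused strategy she could gain about $\sqrt{\kappa h}$ in ordinary times and at most $\theta$ in the crashes. She would also pay her full market impact, which equals $1$.

## 4. Naive agents: the ground state

### 4.1 Predictability at fixed self-overlap

Define

$$R(g)=\sqrt{g\,\lambda(\kappa g)}-\sqrt\kappa\,(1-g),\qquad 0\le g\le1 .$$

This function increases strictly from $-\sqrt\kappa$ to $\sqrt{h_0}$. Let $g_c$ be its zero.

**Theorem 2.** *In the limit (1), every state satisfies*

$$\sqrt{H/N}\ \ge\ R(G)+\frac{\sqrt\kappa}{17}\,D-o(1). \tag{4}$$

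*Conversely, for each $g\in[0,1]$ some state has $G=g+o(1)$ and $H/N=R(g)_+^2+o(1)$.*

The two terms of $R$ have a simple meaning. The best pure profile of $gN$ agents leaves an aggregate of normalized size $\sqrt{g\lambda(\kappa g)}$. Each remaining agent spreads her weight over many near-best replies to this aggregate. The transverse components of these replies average out, and the parallel ones subtract $\sqrt\kappa(1-g)$. Inequality (4) says that no other arrangement of weights does better.

### 4.2 Dependence on the bonus

Put

$$\eta_f=h_0+\sqrt{\kappa h_0},\qquad \eta_*=1-\frac{(1-\eta_f)^2}{1-h_0}.$$

These satisfy $0<\eta_f<\eta_*<1$. A *near ground state* is a state with $H_\eta\le\min H_\eta+o(N)$.

**Theorem 3.** *In the limit (1), for every real $\eta$,*

$$\frac1N\min_\pi H_\eta\ \longrightarrow\ \min_{0\le g\le1}\big[R(g)_+^2-\eta g\big]. \tag{5}$$

*For $\eta\ne0$ the minimizer $g_\eta$ is unique, and near ground states satisfy*

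$$G\to g_\eta,\qquad \sigma^2/N\to1-g_\eta+R(g_\eta)_+^2 .$$

*There are three regimes.*

- *For $\eta<0$, $g_\eta=0$ and $\sigma^2/N\to1$.*
- *For $0<\eta<\eta_*$, $g_\eta$ is the unique root of $2R(g)R'(g)=\eta$ in $(g_c,1)$. As $\eta$ increases, the limit of $\sigma^2/N$ decreases continuously and strictly from $1-g_c$ to $h_0$.*
- *For $\eta\ge\eta_*$, $g_\eta=1$ and $\sigma^2/N\to h_0$.*

The discontinuity at $\eta=0$ predicted in [3] therefore has size $g_c$, and it ends at a positive volatility.

For example, take $\kappa=1$. The volatility per agent jumps from $1$ to $0.397$. It then falls to $0.159$, which it reaches at $\eta_*\simeq0.767$.

## 5. What individual agents do

### 5.1 Frozen and diffuse agents

**Theorem 4.** *Let $\eta>0$ and $g=g_\eta$. In the limit (1), in every near ground state:*

- *$gN+o(N)$ agents are frozen, meaning $\max_s\pi_{s,i}=1-o(1)$;*
- *$(1-g)N+o(N)$ agents are diffuse, meaning $\max_s\pi_{s,i}=o(1)$.*

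*The average payoff of the frozen agents tends to $-R(g)\sqrt{\lambda(\kappa g)/g}$. If $g<1$, that of the diffuse agents tends to the strictly smaller value $\sqrt\kappa R(g)-1$.*

This answers the question of the introduction. Raising the bonus changes the sizes of the two groups. It never creates a positive fraction of agents with intermediate weights.

### 5.2 Metastable states

Homogeneous populations do occur among the local minima.

**Theorem 5.** *Let $0<\eta<1$. In the limit (1) the following hold.*

*(a) Let $n\ge1$ be an integer, and let $h>\lambda(n\kappa)$ satisfy $h+\sqrt{n\kappa h}<\eta$. Then $H_\eta$ has a local minimum at $\ell^1$-distance $o(N)$ from a state in which every agent mixes $n$ strategies evenly. It has $\sigma^2/N=1-(1-h)/n+o(1)$. Such an $h$ exists for all large $n$.*

*(b) The largest value of $\sigma^2/N$ among the local minima tends to $1$.*

*(c) If $\eta>\eta_f$, some local minima have $G\to1$. If $\eta<\eta_f$, all have $G\le1-c$ for a constant $c>0$.*

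For $\eta_f<\eta<\eta_*$, an almost completely frozen population can thus be locally stable although it is not the ground state.

## 6. Discussion

In the limit of many strategies, three conclusions of [3] can be made more precise.

1. Any positive bonus lowers the volatility of the ground state by a finite amount. No bonus below $1$ guarantees this for all local minima. By contrast, all pure Nash equilibria are uniformly better than random play.
2. As $\kappa\to\infty$, the best and the typical Nash equilibria become perfectly efficient. The worst ones do not.
3. The number $1/G$ counts the strategies of a typical agent in the states of Theorem 5(a). It does not do so in the ground state for $0<\eta<\eta_*$.

We have not obtained rates of convergence in $S$, nor the exact volatility of the worst Nash equilibrium at finite $\kappa$. Our results describe the landscape of $H_\eta$. They leave open which minimum is reached from given prior beliefs.

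## Appendix: Proofs

### A.1 Notation and uniform estimates

Let $J$ be the set of labels $j=(s,i)$. We identify a pure profile with its set of labels. For $x\in\mathbb R^P$, let $\|x\|^2=\overline{x^2}$, and let $\hat x$ be $x$ with all entries of modulus above $N^{1/4}$ set to zero. For $w\in\mathbb R^J$, with Euclidean norm $|w|$, and for $B\subset J$, put

$$X(w)=\frac1{\sqrt N}\sum_jw_ja_j,\qquad m(w)=\frac1N\sum_j|w_j|,\qquad Y(B)=\frac1{\sqrt{|B|}}\sum_{j\in B}a_j .$$

Define $G(w)$ and $D(w)$ by the same formulas as for states. Then $H/N=\|X(\pi)\|^2$.

When an estimate holds for every fixed $\varepsilon$ or $K$, we may let $\varepsilon\to0$ or $K\to\infty$ slowly. Constants in $O(\cdot)$ do not depend on these two parameters.

We use the elementary facts

$$|\sqrt h-1|\le\sqrt{\psi(h)},\qquad x\lambda(x)\le\tfrac12(1-\lambda(x))^2,\qquad \lambda'=-\frac{\lambda}{1-\lambda}. \tag{A.1}$$

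The first follows from $\ln t\le t-1$, and the second from $\psi(h)=\int_h^1(1-t)\,dt/t$. Also $\sqrt\lambda$ is convex, being the inverse of the convex decreasing function $t\mapsto\psi(t^2)$ on $(0,1]$. The second fact gives

$$\lambda(x)+\sqrt{x\lambda(x)}<1\qquad(x>0), \tag{A.2}$$

and in particular $h_0<h_1$.

For a positive definite $k\times k$ matrix, let $\Psi(Q)=\operatorname{tr}Q-k-\ln\det Q$. This is the sum of $\psi$ over the eigenvalues. Set $\Psi=\infty$ for other symmetric matrices.

**Lemma 1.** *Fix $k$. Let $u_1,\dots,u_k\in\mathbb R^J$ be deterministic and orthonormal, with entries of modulus at most $N^{-1/4}$. Put $Y_l=\sum_ju_{l,j}a_j$. The Gram matrix $Q=(\overline{Y_lY_{l'}})$ obeys a large deviation principle with speed $P$ and rate $\Psi/2$. For $k=1$, so does $\|\hat Y_1\|^2$.*

*Proof.* The vectors $Y^\mu=(Y^\mu_l)_l$ are independent and identically distributed, and converge in law to a standard Gaussian. The bound $Ee^{t\cdot Y^\mu}\le e^{|t|^2/2}$ gives $Ee^{c|Y^\mu|^2/2}\le(1-c)^{-k/2}$ for $0\le c<1$. By uniform integrability,

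$$\frac1P\ln Ee^{P\operatorname{tr}(\Theta Q)/2}\to-\tfrac12\ln\det(\mathrm{Id}-\Theta)$$

for symmetric $\Theta\prec\mathrm{Id}$. For other $\Theta$ the limit is $+\infty$, by Fatou's lemma.

The limit function is lower semicontinuous, finite near $0$, differentiable on its domain and steep at the boundary. Under these conditions the Gärtner–Ellis theorem [16, Thm 2.3.6] gives a large deviation principle whose rate is the Legendre transform, here $\Psi/2$. Truncation does not change the limit function. ∎

Since the lemma holds along every sequence of choices of the $u_l$, its bounds are uniform in these choices.

**Lemma 2.** *Fix an integer $K\ge1$ and $g\in(0,1]$.*

*(a) For all $k\le K$ and all disjoint $B_1,\dots,B_k$ with $\sqrt N\le|B_l|\le KN$, the Gram matrix of the $Y(B_l)$ satisfies $\Psi(Q)\le\kappa\sum_l|B_l|/N+o(1)$.*

*(b) Every $w\in[0,1/K]^J$ with $m=m(w)\le1$ satisfies $\|X(w)\|\le\sqrt\kappa\,m+\sqrt{m/K}+o(1)$.*

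*(c) For every pure profile $B$ of the first $\lfloor gN\rfloor$ agents, $X=X(1_B)$ satisfies $\|\hat X\|^2\ge g\lambda(\kappa g)-o(1)$.*

*Proof.* The number of sets of $\ell$ labels is at most

$$(eNS/\ell)^\ell\le e^NS^\ell. \tag{A.3}$$

Parts (a) and (c) follow from Lemma 1 and a union bound, using a finite grid of thresholds in (a).

By (a) and (A.1), a set with $|B|=tN\le KN$ has $\|X(1_B)\|\le\sqrt t+\sqrt\kappa\,t+o(1)$. This includes sets of size below $\sqrt N$, which are differences of two sets with sizes in $[\sqrt N,3\sqrt N]$. Finally, $Kw$ is a convex combination of indicators of sets of size at most $\lceil KmN\rceil$. This gives (b). ∎

Apply (b) with $K=1$ to positive and negative parts. If $w\in[-1,1]^J$ and both parts have $m\le1$, we get

$$\|X(w)\|\le C\sqrt{m(w)}+o(1). \tag{A.4}$$

### A.2 The lower bound

The central step is deterministic.

**Lemma 3.** *Let $1\ge w_1\ge\dots\ge w_k>0$, $t_l>0$ and $\varepsilon\ge0$. Suppose that for each $l$ the Gram matrix $Q_l$ of the vectors $Y_1,\dots,Y_l$ satisfies $\Psi(Q_l)\le\kappa(t_1+\dots+t_l)+\varepsilon$. Put*

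$$m=\sum t_lw_l,\qquad G=\sum t_lw_l^2,\qquad D=\sum t_lw_l^2(1-w_l).$$

*Then*

$$\Big\|\sum_lw_l\sqrt{t_l}\,Y_l\Big\|\ge\sqrt{G\lambda(\kappa G)}-\sqrt\kappa(m-G)+\frac{\sqrt\kappa}{17}D-\frac{\varepsilon}{\sqrt\kappa}.$$

*Proof.* By Gram–Schmidt, represent $Y_l$ by a vector $T_l\in\mathbb R^l\subset\mathbb R^k$ whose $l$-th coordinate is positive. On the half-space $\{T\in\mathbb R^l:T^{(l)}>0\}$ define

$$f_l(T)=|T|^2-1-2\ln T^{(l)} .$$

Then $\Psi(Q_l)=f_1(T_1)+\dots+f_l(T_l)$. The function $f_l$ has minimum $0$, and $f_l-|T|^2$ is convex. Hence

$$f_l(T)\ge f_l(T')+\nabla f_l(T')\cdot(T-T')+|T-T'|^2. \tag{A.5}$$

Taking for $T$ the minimizer gives $|\nabla f_l|^2\ge4f_l$.

Put $v_l=t_lw_l^2$ and $p_l=\sqrt\kappa/w_l$, and define $u_l\ge0$ by $f_l(T_l)=v_lu_l^2$. The $p_l$ are nondecreasing, and the hypothesis reads

$$\sum_{l'\le l}v_{l'}(u_{l'}^2-p_{l'}^2)\le\varepsilon\quad\text{for all }l. \tag{A.6}$$

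Let

$$c=\frac{1-\lambda(\kappa G)}{\sqrt{G\lambda(\kappa G)}},\qquad \phi(u)=\frac{\min(u,c)^2}{2c}+(u-c)_+ .$$

By (A.1), $c\ge\sqrt{2\kappa}$.

*Step 1: cap the cost of each vector.* Let $T'_l$ be the point nearest to $T_l$ in the compact convex set $\{f_l\le v_lc^2\}$, and let $r=|T_l-T_l'|$. If $u_l\le c$, then $r=0$. Otherwise $f_l(T_l')=v_lc^2$, and $T_l-T_l'$ is a positive multiple of $\nabla f_l(T_l')$. Then (A.5) and the gradient bound give $v_lu_l^2\ge(\sqrt{v_l}\,c+r)^2$. In both cases

$$|T_l-T'_l|\le\sqrt{v_l}\,(u_l-c)_+ .$$

This is a finite-dimensional analogue of the passage from a logarithmic Sobolev inequality to a transport inequality [17].

*Step 2: bound the capped sum.* The Gram matrix of the $T'_l$ has $\Psi=x:=\sum v_l\min(u_l,c)^2$, so its eigenvalues are at least $\lambda(x)$. By convexity of $\sqrt\lambda$ and the formula for $\lambda'$,

$$\Big|\sum\sqrt{v_l}\,T'_l\Big|\ge\sqrt{G\lambda(x)}\ge\sqrt{G\lambda(\kappa G)}-\frac{x-\kappa G}{2c}.$$

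Together with Step 1, this yields

$$\Big|\sum\sqrt{v_l}\,T_l\Big|\ge\sqrt{G\lambda(\kappa G)}-\sum v_l\big[\phi(u_l)-\phi(\sqrt\kappa)\big]. \tag{A.7}$$

*Step 3: use the ordering of the weights.* Since $\phi$ is a concave function of $u^2$,

$$\phi(u_l)\le\phi(p_l)+\frac{u_l^2-p_l^2}{2\max(p_l,c)} .$$

The coefficients $1/\max(p_l,c)$ are positive and nonincreasing in $l$. Summation by parts and (A.6) give

$$\sum v_l\phi(u_l)\le\sum v_l\phi(p_l)+\frac{\varepsilon}{2c}.$$

*Step 4: evaluate.* We have $\phi'(u)=\min(u/c,1)$ and $c\ge\sqrt{2\kappa}$, so

$$\phi(p_l)-\phi(\sqrt\kappa)\le\sqrt\kappa\Big(\frac1{w_l}-1\Big)-\sqrt\kappa\int_1^{1/w_l}\Big(1-\frac y{\sqrt2}\Big)_+dy .$$

The integrand is nonincreasing, and $1/w_l\ge2-w_l$. The integral is therefore at least $1-w_l$ times the integral over $[1,2]$, which equals $(3\sqrt2-4)/4>1/17$. Multiply by $v_l$, sum, and insert the result in (A.7). ∎

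**Lemma 4.** *Every $w\in[0,1]^J$ with $m(w)\le1$ satisfies the following, with $m,G,D$ evaluated at $w$:*

$$\|X(w)\|\ge\sqrt{G\lambda(\kappa G)}-\sqrt\kappa(m-G)+\frac{\sqrt\kappa}{17}D-o(1).$$

*In particular, $\|X(w)\|\ge\sqrt G-\sqrt\kappa\,m-o(1)$.*

*Proof.* Round the entries of $w$ down to multiples of $1/K$, obtaining $w'$. It has at most $K$ nonzero level sets, each of size at most $KN$. Discarding those of size below $\sqrt N$ changes $X,m,G,D$ by $o(1)$.

Order the remaining sets $B_l$ by decreasing weight. By Lemma 2(a), Lemma 3 applies with $t_l=|B_l|/N$ and $\varepsilon=o(1)$. This proves the bound for $w'$. If no set remains, that bound is trivial.

By Lemma 2(b),

$$\|X(w-w')\|\le\sqrt\kappa\,[m(w)-m(w')]+K^{-1/2}+o(1).$$

Rounding changes $G$ and $D$ by at most $2/K$. Now let $K\to\infty$. The last assertion follows from $\sqrt{\lambda(x)}\ge1-\sqrt x$. ∎

The case $m=1$ is inequality (4).

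### A.3 Counting profiles

Take $M$ disjoint groups of $S'$ labels each, where $M/N$ has a positive finite limit and $2M\ln S'/P\to x>0$. A *transversal* is a set with one label from each group.

**Lemma 5.** *Let $\lambda(x)<h<1$ and $\varepsilon>0$. At least $e^{P(x-\psi(h))/2-o(P)}$ transversals satisfy $\big|\|Y(B)\|^2-h\big|\le\varepsilon$.*

*Proof.* We combine a second moment bound with concentration, a device due to Frieze [14]. Put $\Sigma=x-\psi(h)>0$ and $\beta=1/h-1$, so that $\psi(h)=\ln(1+\beta)-\beta h$. Let $Z$ count the transversals with $\|Y(B)\|^2\le h$. By Lemma 1, $EZ=e^{P\Sigma/2+o(P)}$.

Suppose $B$ and $B'$ share $qM$ labels. By the central limit theorem, uniformly in $q$ and in bounded $t\ge0$,

$$Ee^{-t[Y^\mu(B)^2+Y^\mu(B')^2]/2}=[1+2t+(1-q^2)t^2]^{-1/2}+o(1).$$

Take $p=2/(1+q^2)\in[1,2]$ and $t=p\beta/2$. The bracket becomes $1+p\beta+\frac12p(p-1)\beta^2$, which is at least $(1+\beta)^p$ by Taylor's formula. By Markov's inequality, both transversals are counted with probability at most $e^{-pP\psi(h)/2+o(P)}$.

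Now $p\ge2-q$, because $q(1-q)^2\ge0$. There are at most $2^M(S')^{(2-q)M}$ such pairs. Summing over $q$ gives $EZ^2\le e^{P\Sigma+o(P)}$. By the Paley–Zygmund inequality, $Z\ge EZ/2$ with probability at least $e^{-o(P)}$. On that event,

$$\Phi:=\ln\sum_Be^{-\beta P\|Y(B)\|^2/2}\ \ge\ \frac P2(\Sigma-\beta h)-o(P). \tag{A.8}$$

Let $\Phi_\mu$ be $\Phi$ with the $\mu$-th term omitted from each exponent. By Jensen's inequality, $\Phi_\mu-\Phi$ lies between $0$ and $\beta/2$ times a weighted average of the $Y^\mu(B)^2$. The weights do not depend on the signs $(a_j^\mu)_j$. Averaging over these signs alone, we get

$$Ee^{(\Phi_\mu-\Phi)/(2\beta)}\le\sqrt2 .$$

Reveal the signs one value of $\mu$ at a time. The martingale differences $d_\mu$ of $\Phi$ then satisfy $E[e^{|d_\mu|/(2\beta)}\mid\text{past}]\le2$. The martingale Bernstein inequality gives $\Pr(|\Phi-E\Phi|>\delta P)\le2e^{-c(\delta)P}$, with $c(\delta)>0$, for each $\delta>0$. So (A.8) holds with probability tending to one.

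The function $\psi(y)+\beta y$ has its unique minimum at $y=h$. By Lemma 1 and Markov's inequality, transversals outside the window therefore contribute an exponentially small part of the sum in (A.8). Each term inside the window is at most $e^{-\beta P(h-\varepsilon)/2}$, so there are at least $e^{P(\Sigma-\beta\varepsilon)/2-o(P)}$ of them. Applying this to arbitrarily narrow windows proves the lemma. ∎

### A.4 Good replies

Let $I(y)=\sum_{k\ge1}y^{2k}/[2k(2k-1)]$. This is the relative entropy of a sign with mean $y$ with respect to a fair sign. It satisfies $y^2/2\le I(y)\le y^2\ln2$.

**Lemma 6.** *Fix $g\in(0,1]$, $K\geq 1$ and $\varepsilon\in(0,1)$. Let $B$ range over the pure profiles of the first $\lfloor gN\rfloor$ agents, and write $X=X(1_B)$. Let $y\in[-1,1]^P$ be a prescribed function of $X$ with $\sum_\mu I(y^\mu)\le(1-\varepsilon)\ln S$.*

*For every $B$ and every set $\mathcal I$ of agents, one can choose $K$ labels outside $B$ for each agent of $\mathcal I$ so that the vector $w$ with weight $1/K$ on these labels satisfies*

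$$\overline{X\,X(w)}\le-\frac{|\mathcal I|}{N}\sqrt N\,\overline{yX}+o(1).$$

*Proof.* Fix $B$ and condition on its strategies. By (A.4) we may assume that $\|X\|$ is bounded. Then $\sqrt N\,\overline{yX}$ is bounded too.

Let $\mathbb Q$ be the law of independent signs $a^\mu$ with means $-y^\mu$. Under $\mathbb Q$, the variable $\sqrt N\,\overline{aX}$ has variance $O(1/\alpha)$. Hence the event

$$\mathcal E=\{\sqrt N\,\overline{aX}\le-\sqrt N\,\overline{yX}+\alpha^{-1/4}\}$$

has $\mathbb Q(\mathcal E)\to1$. For fair signs, the entropy inequality

$$\mathbb Q(\mathcal E)\ln\frac1{\Pr(\mathcal E)}\le\sum_\mu I(y^\mu)+\ln2$$

then gives $\Pr(\mathcal E)\ge S^{-1+\varepsilon/2}$.

Split the unused strategies of an agent into $K$ nearly equal parts. She has fewer than $K$ strategies in $\mathcal E$ with probability at most $q=K\exp(-S^{\varepsilon/2}/(2K))$, independently of the other agents. For fixed $\delta>0$, at least $\delta N$ agents fail with probability at most $2^Nq^{\delta N}=o(S^{-N})$.

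Take a union bound over $B$. Give the failing agents arbitrary unused labels. By (A.4) this causes an error $O(\sqrt\delta)$, and $\delta$ is arbitrary. ∎

Our main choice is $y=(1-\varepsilon)\sqrt{\kappa/N}\,\hat X/\|\hat X\|$. We set $y=0$ if $\|\hat X\|^2<g\lambda(\kappa g)/2$, a case that Lemma 2(c) excludes. The entries of $y$ are $O(N^{-1/4})$, so $\sum I(y^\mu)\sim(1-\varepsilon)^2\ln S$. Letting $\varepsilon\to0$, we obtain replies with

$$\overline{X\,X(w)}\le-\frac{|\mathcal I|}N\sqrt\kappa\,\|\hat X\|+o(1). \tag{A.9}$$

### A.5 The ground state

*Proof of Theorem 2.* It remains to construct the states. Any deterministic set of agents who mix uniformly contributes to $X$ a vector of mean square norm at most $1/S$. This settles $g=0$.

For $g>0$, put $\rho=\sqrt{g\lambda(\kappa g)}$. By Lemmas 5 and 2(c), the first $\lfloor gN\rfloor$ agents have a pure profile for which $\|X\|$ and $\|\hat X\|$ both tend to $\rho$.

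Let $\tau=\min(1-g,\rho/\sqrt\kappa)$. Give $\lfloor\tau N\rfloor$ further agents the weights $w$ of (A.9), and let the rest mix uniformly. By Lemma 2(b),

$$\|X+X(w)\|^2\le\rho^2-2\sqrt\kappa\,\rho\tau+(\sqrt\kappa\,\tau+K^{-1/2})^2+o(1)=R(g)_+^2+O(K^{-1/2}).$$

Also $G=g+O(1/K)$. Let $K\to\infty$. The matching lower bound is (4). ∎

*Proof of Theorem 3.* Formula (5) follows from Theorem 2. To analyze it, write $\lambda=\lambda(x)$ and

$$y=\sqrt{x\lambda},\qquad d=1-\lambda,\qquad z=y/d,\qquad F(x)=x+y .$$

Then $\sqrt\kappa\,R(g)=F(\kappa g)-\kappa$, and $z\le1/\sqrt2$ by (A.1). Differentiation gives

$$y'=\frac y2\Big(\frac1x-\frac1d\Big),\qquad y''=y\Big(-\frac1{4x^2}-\frac1{2xd}+\frac1{4d^2}+\frac\lambda{2d^3}\Big).$$

Therefore $F'=1+\lambda/(2y)-z/2>0$, and

$$F'^2+FF''=\frac{(1-z)^2(2+z)}2+\frac{z^3d}{4\lambda}+\frac{z^2}{2d}+\frac\lambda d\Big(\frac3{4z}-1\Big)>0 .$$

Where $F\ge\kappa$, the quantity $F'^2+(F-\kappa)F''$ lies between $F'^2$ and $F'^2+FF''$, so it is positive. Thus $2RR'$ increases strictly on $[g_c,1]$. It starts from $0$ and ends at the value of $2yF'$ at $x=\kappa$, namely

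$$2yF'=1-d(1-z)^2=\eta_* .$$

At the same point $\eta_f=1-d(1-z)$, which gives $\eta_f<\eta_*<1$.

This proves the uniqueness of $g_\eta$ and its description. Inequality (4) forces $G\to g_\eta$ in near ground states. Hence $H/N\to R(g_\eta)_+^2$, and (2) gives the volatility. Finally, the derivative of $1-g+R(g)^2$ on $(g_c,1)$ is at most $\eta_*-1<0$. ∎

*Proof of Theorem 4.* Here $R=R(g)>0$, so (4) and Theorem 3 give $D\to0$. At most $DN/\varepsilon^3$ weights lie in $[\varepsilon,1-\varepsilon]$. So all but $o(N)$ agents are frozen or diffuse, and the frozen fraction is $G+o(1)$.

Write $X=X(\pi)=X_f+X_d+o(1)$ for the contributions of the two groups, and let $\rho=\sqrt{g\lambda(\kappa g)}$. Lemmas 4 and 2(b) give

$$\|X_f\|\ge\rho-o(1),\qquad \|X_d\|\le\sqrt\kappa(1-g)+o(1).$$

Since $\|X\|\to\rho-\sqrt\kappa(1-g)$, the triangle inequality is asymptotically an equality. Hence

$$\overline{XX_f}\to\rho R,\qquad \overline{XX_d}\to-\sqrt\kappa(1-g)R .$$

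The payoffs follow from

$$\langle u_i\rangle=-\overline{\langle a_{s_i,i}\rangle\langle A\rangle}-1+\sum_s\pi_{s,i}^2+o(1).$$

Their order follows from $R\le\rho$ and (A.2) at $x=\kappa g$. ∎

### A.6 Barriers

Give each agent $n$ disjoint groups of $S'$ of her labels, with $2nN\ln S'/P\to x>0$. Fix $h\in(\lambda(x),1)$ and $\varepsilon>0$.

For a transversal $B$ and $w\in[0,1]^B$, write $w=w_01_B+w^\perp$, where the entries of $w^\perp$ sum to zero. Call $B$ *regular* if, for all such $w$ and all $w'\in[0,1]^{J\setminus B}$ with $m(w')\le1$,

$$\big|\,\|X(w)\|^2-hnw_0^2-G(w^\perp)\big|\le\varepsilon, \tag{A.10}$$

$$\overline{X(w)X(w')}\ge-\sqrt\kappa\,m(w')\|X(w)\|-\varepsilon. \tag{A.11}$$

**Lemma 7.** *At least $e^{P(x-\psi(h))/2-o(P)}$ transversals are regular.*

*Proof.* As in the planting argument of [15], we show that the exceptions are exponentially fewer than the transversals counted in Lemma 5.

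By (A.4), it suffices to check both conditions with $\varepsilon/2$ for $w$ on a sufficiently fine fixed grid. The grid has $e^{O(N)}=e^{o(P)}$ points. Condition (A.11) is linear in $w'$, so we need only check $w'=1_{B'}$ with $|B'|\le N$.

Fix $B$ and a grid point $w$. Let $W$ be the event $\big|\|Y(B)\|^2-h\big|\le\varepsilon'$, where $\varepsilon'$ will be small.

*Condition (A.10).* If $|w^\perp|<N^{1/4}$, then $\|X(w^\perp)\|=o(1)$ by (A.4), and the condition holds on $W$. Otherwise apply Lemma 1 to the unit vectors along $1_B$ and $w^\perp$. Failure forces their Gram matrix to be at distance at least $\varepsilon/(2n)$ from $\operatorname{diag}(h,1)$.

Among matrices with $Q_{11}=h$, only this diagonal matrix attains the minimum $\psi(h)$ of $\Psi$. Since $\Psi$ has compact level sets, $W$ and failure occur together with probability at most $e^{-P\psi(h)/2-cP}$. Here $c>0$ can be taken the same for all small $\varepsilon'$.

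*Condition (A.11).* Condition on the strategies in $B$. By Lemma 2 we need only consider $r=\|X(w)\|\le C$. For $|B'|=mN$, the left side is a sum of independent signs whose squared coefficients add up to $mr^2/P$. By Hoeffding's inequality, the failure probability is at most

$$\exp\Big(-\frac{P\kappa m}2-\frac{P\varepsilon^2}{8C^2}\Big).$$

By (A.3), the sum over $B'$ is at most $e^{-P\varepsilon^2/(8C^2)+o(P)}$. Moreover $\Pr(W)\le e^{-P\psi(h+\varepsilon')/2+o(P)}$.

For small $\varepsilon'$, Markov's inequality now shows that at most $e^{P(x-\psi(h))/2-c'P}$ transversals in the window are irregular, with $c'>0$. Compare with Lemma 5. ∎

Let $B$ be regular and let $\pi$ be any state. Let $w$ and $w'$ be the restrictions of $\pi$ to $B$ and to its complement. Put

$$m=m(w'),\qquad b^2=G(w^\perp),\qquad v=G(w')\le m .$$

Then $w_0=(1-m)/n$ and $G(\pi)=(1-m)^2/n+b^2+v$. Lemma 4 gives $\|X(w')\|^2\ge v-2\sqrt\kappa\,m^{3/2}-o(1)$. With (A.10) and (A.11), we find

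$$\frac{H(\pi)}N\ge\frac{h(1-m)^2}n+b^2+v-2\sqrt\kappa\,m\Big(\sqrt{h/n}+b+\sqrt m\Big)-O(\sqrt\varepsilon).$$

Also $|H(1_B/n)/N-h/n|\le\varepsilon$. Put $\gamma=(\eta-h-\sqrt{n\kappa h})/n$. For $\eta\le1$ we obtain

$$\frac{H_\eta(\pi)-H_\eta(1_B/n)}N\ge m\big[2\gamma-m-2\sqrt\kappa(b+\sqrt m)\big]+(1-\eta)b^2-O(\sqrt\varepsilon). \tag{A.12}$$

### A.7 Local minima and Nash equilibria

*Proof of Theorem 5.* (a) Take $S'=\lfloor S/n\rfloor$, so that $x=n\kappa$, and take a regular $B$. By hypothesis $\gamma>0$. Choose $\delta>0$ so that the bracket in (A.12) is at least $\gamma$ whenever $m+b^2\le\delta$.

Minimize $H_\eta$ on this compact set of states. By (A.12), a minimizer has $m+b^2=O(\sqrt\varepsilon)$. For small $\varepsilon$ this is less than $\delta$, so the minimizer is a local minimum on the set of all states. It satisfies $m(\pi-1_B/n)\le2m+\sqrt n\,b$. Let $\varepsilon\to0$ and use (A.4) and (2).

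Since $\lambda(x)\le e^{-x}$, an admissible $h$ exists for all large $n$.

(b) At a local minimum $\pi$, the derivative of $H_\eta$ towards any state $\pi'$ is nonnegative. This implies

$$\|X(\pi)\|^2\le\eta G(\pi)+\overline{X(\pi)X(\pi')}. \tag{A.13}$$

With $\pi'$ uniform, (2) gives $\sigma^2/N\le1+o(1)$. Part (a) with large $n$ gives the reverse bound.

(c) For $\eta>\eta_f$, use (a) with $n=1$. Conversely, suppose a local minimum has $G\ge1-\delta$. Let $B$ consist of the most probable strategy of each agent. Since $\max_s\pi_{s,i}\ge\sum_s\pi_{s,i}^2$, we have $m(\pi-1_B)\le2\delta$.

In (A.13), take for $\pi'$ the reply to $X=X(1_B)$ given by (A.9), with $g=K=1$ and all agents in $\mathcal I$. By (A.4) and Lemma 2(c),

$$\eta\ge\|X\|^2+\sqrt\kappa\,\|\hat X\|-O(\sqrt\delta)-o(1)\ge\eta_f-O(\sqrt\delta)-o(1).$$

For $\eta<\eta_f$ and small $\delta$ this is impossible. ∎

*Proof of Theorem 1.* A unilateral deviation changes $\sigma^2$ by $-2$ times the change in the deviator's payoff. So the pure Nash equilibria are exactly the profiles at which no single deviation lowers $\sigma^2$.

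(a) A pure profile of least volatility is an equilibrium. Its value is given by Lemmas 2(c) and 5.

(c) Let $k=\lfloor\theta\alpha\rfloor$ and $S'=\lfloor S2^{-k-1}\rfloor$. Then

$$2N\ln S'/P\to x=\kappa-2\theta\ln2>\psi(h).$$

By the Chebyshev and Markov inequalities, all but $o(N)$ agents have $S'$ strategies that equal $+1$ for every $\mu\le k$. Take these as their groups, and choose the groups of the other agents arbitrarily.

The remaining $P-k\sim P$ coordinates are independent of this choice. Apply Lemma 7 to them with $n=1$, and let $B$ be regular.

The coordinates $\mu\le k$ contribute $\theta+o(1)$ to $\sigma^2(B)/N$. For a pure profile $B'$ that differs from $B$ in $mN$ agents, they contribute at least $\theta(1-4m)-o(1)$. For the other coordinates use (A.12), with $\eta=1$ and $b^2\le m$. Altogether,

$$\frac{\sigma^2(B')-\sigma^2(B)}N\ge2m\big[1-h-\sqrt{\kappa h}-2\theta-O(\sqrt m)\big]-O(\sqrt\varepsilon).$$

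By (3), the bracket exceeds a positive constant for $m\le\delta$, if $\delta$ is small. Minimize $\sigma^2$ over the pure profiles with $m\le\delta$. For small $\varepsilon$, a minimizer has $m=O(\sqrt\varepsilon)<\delta/2$, so it is a Nash equilibrium. Letting $\varepsilon\to0$ and using (A.4) proves (c).

(b) In the construction just given, each equilibrium arises from at most $2^NS^{O(\sqrt\varepsilon)N}$ regular profiles. Take $\theta=0$, and let $\varepsilon\to0$ and $h\uparrow h_1$. Lemma 7 yields at least $e^{P(\kappa-\psi(h_1))/2-o(P)}$ equilibria.

For the converse, the equilibrium condition for agent $i$ and an alternative $s'$ reads

$$\overline{a_{s_i,i}A}\le\overline{a_{s',i}A}+1-\overline{a_{s',i}a_{s_i,i}}.$$

Sum over $i$. For an equilibrium $B$ with $X=X(1_B)$, and any pure profile $B'$, we get

$$\|X\|^2\le1+\overline{X\,X(1_{B'})}+o(1). \tag{A.14}$$

With the replies (A.9), this becomes

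$$\|X\|^2+\sqrt\kappa\,\|\hat X\|\le1+o(1). \tag{A.15}$$

Since $\|\hat X\|\le\|X\|$, it follows that $\|\hat X\|^2\le h_1+o(1)$.

By Lemma 1 and Markov's inequality, for each $h<1$ at most $e^{P(\kappa-\psi(h))/2+o(P)}$ profiles have $\|\hat X\|^2\le h$. This gives the matching upper bound on the number of equilibria. It also shows that all but a vanishing fraction of them have $\|\hat X\|^2=h_1+o(1)$. For these, (A.15) gives $\|X\|^2=h_1+o(1)$.

(d) The first bound follows from (A.15) and Lemma 2(c).

Next let $\kappa>\ln2$. In Lemma 6, take $y=X/(2\sqrt N\|X\|^2)$ when $\|X\|^2\ge1/2$, and $y=0$ otherwise. Since $|X^\mu|\le\sqrt N$, we have $|y^\mu|\le1$. Also

$$\sum_\mu I(y^\mu)\le P\|y\|^2\ln2\le\frac{\alpha\ln2}2=\Big(\frac{\ln2}\kappa+o(1)\Big)\ln S,$$

so the lemma applies. When $\|X\|^2\ge1/2$ we have $\sqrt N\,\overline{yX}=1/2$, and (A.14) gives $\|X\|^2\le1/2+o(1)$.

Finally let $\kappa\ge3$ and $h=2e^{-\kappa}$. Then $\psi(h)<\kappa-\ln2$ and $h+\sqrt{\kappa h}<1$. So (3) holds whenever $0\le2\theta<1-h-\sqrt{\kappa h}$. By (c), there are equilibria with $\sigma^2/N$ arbitrarily close to

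$$\frac{1+h-\sqrt{\kappa h}}2>\frac12-\sqrt\kappa\,e^{-\kappa/2}. \qquad ∎$$
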